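# How to Compute Modulo Prime-Power Sums with Shared Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group codes over $\mathbb Z_{p^r}$ pay a rate penalty for the subgroups of the alphabet, and quasi group codes recover part of it. We ask whether shared entanglement recovers the rest when all transmissions remain classical. A GHZ state shared by the encoders and the decoder does. The sum $Z$ of two memoryless sources can then be computed at rate $H(Z)$ per encoder, and the computation capacity of a $K$-user Multiple-Access Channel (MAC) with additive noise $N$ is $\log p^r-H(N)$. In contrast, any finite amount of bipartite entanglement between every pair of terminals attains these rates only if group codes already do. For source coding, this converse assumes symmetric sources whose sum is not constant modulo $p$. On the additive MAC, the capacity with pairwise entanglement tends to the group-code rate as $K$ grows, so the advantage of the GHZ state can be an unbounded factor.

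## I. Introduction

In 1979, Körner and Marton showed that two separate encoders can convey the modulo-two sum $Z$ of their sources at rate $H(Z)$ each [1]. Their argument works over every finite field and has a counterpart for computation over MAC [2], [3]. Over $\mathbb Z_{p^r}$, linear codes are replaced by group codes, and each subgroup imposes its own constraint on the rate [4]–[6]. We call the resulting loss the *subgroup penalty*.

Transversal group codes [7], and then the Quasi Group Codes (QGC) of Heidari and Pradhan [8], [9], reduce the penalty by keeping only a subset of a group code. Such a subset grows under addition, and the growth also costs rate. In the examples of [8], a gap to the cut-set bound remains.

In this paper, we ask whether the penalty survives if the terminals share entanglement in advance. Entanglement does not increase the capacity of a classical point-to-point channel [10], so the cut-set bounds in these examples stay the same. The answer depends on how the entanglement is distributed.

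* With a Greenberger–Horne–Zeilinger (GHZ) state shared by the encoders and the decoder, the penalty disappears. This gives the exact rate region for symmetric sources and the exact computation capacity of additive MACs (Theorems 1 and 3).
* With arbitrary finite-dimensional states shared by pairs of terminals, the cut-set bound is attained only if the penalty is zero. We prove this for additive MACs, and for two symmetric sources whose sum is not constant modulo $p$. On the additive MAC, the whole penalty returns as the number of users grows (Theorems 2 and 4).

The closest earlier work is that of Buhrman, Cleve and van Dam [11] and Buhrman, van Dam, Høyer and Tapp [12]. They use GHZ states to compute the top digit of a modular sum under a promise on the lower digits. Our encoders use their device of local phases followed by a Fourier measurement, and the states left at our decoder are quantum fingerprints [13]. No promise is needed here.

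Entanglement between transmitters is known to help message transmission over some classical MACs [14], [15]. Yao and Jafar separate multipartite from bipartite entanglement for summation over quantum links [16]. GHZ-assisted classical messages can also outperform unassisted quantum messages exponentially [17]. Our converses combine the Cauchy–Schwarz argument behind the quantum Finner inequality [18] with additive combinatorics, which was applied to classical strategies for the repeated GHZ game in [19].

Section II gives the definitions, and Section III introduces the codes and the main lemmas. Sections IV and V treat distributed source coding and computation over MAC. Section VI concludes.

## II. Preliminaries

### A. Notations

Let $q=p^r$ with $p$ prime. Logarithms are to base two, and $A_\epsilon^{(n)}$ denotes a typical set. As in [8], $H_s=p^s\mathbb Z_q$, and $[a]_s$ is the residue of $a$ modulo $p^s$. For $\mathbf u,\mathbf x\in\mathbb Z_q^n$, put $\chi_{\mathbf u}(\mathbf x)=e^{2\pi\mathrm i\,\mathbf u\cdot\mathbf x/q}$. This character is trivial on $H_s^n$ exactly when $\mathbf u\in H_{r-s}^n$. We write $\mathbb E_{\mathbf x}$ for a uniform average. The letter $c$ denotes constants that depend only on $p$ and $r$.

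### B. Definitions

The subgroup penalty of a random variable $Z$ over $\mathbb Z_q$ is
$$\Delta(Z)=\max_{0\le s\le r-1}\frac{r}{r-s}H(Z\mid[Z]_s)-H(Z)\ \ge 0 .$$
Group codes compute the sum $Z$ of two sources at rate $H(Z)+\Delta(Z)$ per encoder [4]. On a channel with additive noise $N$, codes of the form $\mathbf m\mapsto\mathbf m\mathbf G$ achieve $\log q-H(N)-\Delta(N)$ [5], [6].

**Definition 1 (Assistance).** The *terminals* are the encoders and the decoder. They hold shares of a finite-dimensional quantum state, independent of the sources, messages and noise. Its dimension may grow arbitrarily with the block length.

With *multipartite assistance*, the state is arbitrary. With *pairwise assistance*, it is a tensor product of bipartite states, called *links*, one for each pair of terminals. The links and measurements may also depend on a random variable known to all terminals. In both cases, the only communication is that described below.

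**Definition 2 (Source codes).** Let $(X_1,X_2)$ be memoryless sources over $\mathbb Z_q$, and let $Z=X_1+X_2$. Encoder $i$ measures its share, using a measurement that depends on $\mathbf x_i\in\mathbb Z_q^n$, and sends the outcome, one of $\theta_i$ values. The decoder measures its share, depending on both outcomes, to estimate $\mathbf x_1+\mathbf x_2$.

The pair $(R_1,R_2)$ is achievable if some sequence of codes has vanishing error probability and $\limsup\frac1n\log\theta_i\le R_i$. The sources are *symmetric* if $X_1$ is uniform and independent of $Z$. The same then holds for $X_2$.

**Definition 3 (Codes for computation over MAC).** Consider a discrete memoryless MAC with $K\ge2$ inputs over $\mathbb Z_q$. The messages $\mathbf m_i\in\mathbb Z_q^k$ are independent and uniform. Encoder $i$ measures its share, depending on $\mathbf m_i$, and transmits the outcome $\mathbf x_i\in\mathbb Z_q^n$. From the channel output and its own share, the decoder must recover both $\sum_i\mathbf x_i$ and $\sum_i\mathbf m_i$.

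A rate $R$ is achievable if the error probability can vanish as $n\to\infty$ with $\frac kn\log q\to R$. The suprema of achievable rates under the two kinds of assistance are $C_{\rm multi}$ and $C_{\rm pair}$.

In [8], only $\sum_i\mathbf x_i$ is required. We also require the message sum because a measurement outcome need not carry any information about the message.

## III. Dual Quasi Group Codes

The syndrome of $\mathbf x$ under a group code $\mathcal C$ records the values $\chi_{\mathbf u}(\mathbf x)$ for $\mathbf u$ in the dual code $\mathcal C^\perp$. A QGC gives up the closure of $\mathcal C$ under addition. We give up the closure of $\mathcal C^\perp$ instead.

**Definition 4.** An $(n,l)$ *dual QGC* is a list $\mathbf u_1,\dots,\mathbf u_l\in\mathbb Z_q^n$. The *syndrome state* of $\mathbf x$ is
$$|\psi_{\mathbf x}\rangle=\frac1{\sqrt l}\sum_{j=1}^l\chi_{\mathbf u_j}(\mathbf x)|j\rangle .$$
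In a random dual QGC, the $\mathbf u_j$ are independent and uniform.

*Remark 1.* If the list is $\mathcal C^\perp$, then $\psi_{\mathbf x}$ and $\psi_{\mathbf x'}$ are equal when $\mathbf x-\mathbf x'\in\mathcal C$ and orthogonal otherwise. The state is then an ordinary syndrome.

### A. Properties of Dual Quasi Group Codes

A random parity check misses a nonzero vector with a probability that depends on the order of that vector. This causes the subgroup penalty. A random character has mean zero at every nonzero vector, whatever its order, so subgroups do not appear in the following bounds.

**Lemma 1 (Packing).** *Take a random $(n,l)$ dual QGC and a set $\mathcal B\subseteq\mathbb Z_q^n$ with $|\mathcal B|\le l$. There is a measurement, depending on the code and on $\mathcal B$, that identifies each $\mathbf x\in\mathcal B$ from $\psi_{\mathbf x}$ with expected error probability at most $|\mathcal B|/l$.*

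**Lemma 2 (Covering).** *Take a random $(n,l)$ dual QGC with $l\le q^n$ and a PMF $P$ on $\mathbb Z_q^n$. Put $t_j=\sum_{\mathbf x}\sqrt{P(\mathbf x)}\,\chi_{\mathbf u_j}(\mathbf x)|\mathbf x\rangle$. There are orthonormal vectors $w_1,\dots,w_l$, depending on the code, with $\mathbb E\|t_j-w_j\|^2\le l\max_{\mathbf x}P(\mathbf x)$.*

*Proof.* See Appendix A for both lemmas. ∎

### B. Tools for Pairwise Assistance

For a state $\rho$, define $\langle O,O'\rangle_\rho=\operatorname{tr}(O^*\rho^{1/2}O'\rho^{1/2})$, with seminorm $\|O\|_\rho$. This form is nonnegative on positive operators, and $\|O\|_\rho^2\le\operatorname{tr}(\rho O)$ when $0\le O\le I$. The next lemma is an operator form of the quantum Finner inequality [18].

**Lemma 3.** *Let the shared state be a product of pure links, and let $\rho_i$ be its reduced state at terminal $i$. For any local operators $O_i$,*
$$\Big|\Big\langle\bigotimes_iO_i\Big\rangle\Big|\le\prod_i\|O_i\|_{\rho_i}.$$

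*Proof.* In the Schmidt bases of the links, the expectation is a contraction of the tensors $\rho_i^{1/4}O_i\rho_i^{1/4}$. Every index occurs in exactly two tensors. By Cauchy–Schwarz, contracting two tensors over their common indices gives a tensor whose Euclidean norm is at most the product of their norms. Repeat until a scalar remains. ∎

Subgroups enter the converses through the following lemma.

**Lemma 4.** *Let $f(\mathbf u)=\sum_{\mathbf t}\mu(\mathbf t)\chi_{\mathbf u}(\mathbf t)$ on $\mathbb Z_q^n$, where $\mu\ge0$. Suppose $0\le f\le1$ and $\sum_{\mathbf u}f(\mathbf u)\le W$. Let $0<\lambda\le1$ and $0\le s\le r-1$. If $\{f\ge\lambda\}$ meets $\kappa\ge1$ cosets of $H_{r-s}^n$, then for every positive integer $J$,*
$$\log\kappa\le\frac{r-s}{r}\log W+c\Big(\frac nJ+2^J\log\frac{2n}{\lambda}\Big).$$

*Proof.* See Appendix B. ∎

## IV. Distributed Source Coding

With a GHZ state, the encoders can leave the syndrome state of their sum at the decoder, whether or not the list is closed under addition.

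**Theorem 1.** *With multipartite assistance, the rates $R_1,R_2\ge H(Z)$ are achievable for every pair of memoryless sources over $\mathbb Z_q$. For symmetric sources, no other rates are achievable.*

*Proof.* Fix $R>H(Z)$ and put $l=\lceil2^{nR}\rceil$ and $\zeta=e^{2\pi\mathrm i/l}$.

**Codebook Generation.** Draw a random $(n,l)$ dual QGC. The terminals share the GHZ state $l^{-1/2}\sum_j|j\rangle|j\rangle|j\rangle$.

**Encoding.** Encoder $i$ applies the unitary
$$|j\rangle\mapsto\chi_{\mathbf u_j}(\mathbf x_i)\,l^{-1/2}\sum_{a=1}^l\zeta^{ja}|a\rangle .$$
It measures in the standard basis and sends the outcome $a_i$.

**Decoding.** Given the outcomes, the decoder's state is
$$l^{-1/2}\sum_j\zeta^{j(a_1+a_2)}\chi_{\mathbf u_j}(\mathbf x_1+\mathbf x_2)|j\rangle .$$
The decoder removes the known phases to obtain $\psi_{\mathbf x_1+\mathbf x_2}$, and applies Lemma 1 with $\mathcal B=A_\epsilon^{(n)}(Z)$. The expected error is at most $\Pr\{\mathbf Z\notin\mathcal B\}+|\mathcal B|/l$, which vanishes for small $\epsilon$. Some fixed code does at least as well.

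For the converse, let $M_1$ be the first message, and let $S$ consist of the shares of encoder 2 and the decoder, before they are measured. The system $S$ is independent of the sources, and $\mathbf Z$ can be decoded from $(M_1,S,\mathbf X_2)$. Fano's inequality and data processing give
$$nH(Z|X_2)-o(n)\le I(\mathbf Z;M_1S|\mathbf X_2)=I(\mathbf Z;M_1|S\mathbf X_2)\le\log\theta_1 ,$$
where the last step holds because $M_1$ is classical. For symmetric sources, $H(Z|X_2)=H(Z)$. The bound on $R_2$ is identical. ∎

**Theorem 2.** *Let the sources be symmetric, and suppose that $[Z]_1$ is not constant. With pairwise assistance, $(H(Z),H(Z))$ is achievable if and only if $\Delta(Z)=0$.*

*Outline of the proof.* Group codes give sufficiency. For necessity, we take the Fourier transform of the first encoder's measurement with respect to its source. Pairwise assistance confines the frequencies that matter to a set of size about $2^{nH(Z)}$. Decodability forces this set to meet about $2^{nH(Z|[Z]_s)}$ cosets of $H_{r-s}^n$. Lemma 4 then gives $H(Z|[Z]_s)\le\frac{r-s}rH(Z)$. Appendix C contains the complete proof. ∎

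*Remark 2.* The achievable region is closed. Hence, when $\Delta(Z)>0$ in Theorem 2, the sum rate is bounded away from $2H(Z)$. The assumption on $[Z]_1$ cannot be dropped. If $q=4$ and $Z\in\{0,2\}$, a binary linear code applied to the high bits of $X_1$ and $-X_2$ achieves $H(Z)$.

**Example 1.** The example of [8] has symmetric sources over $\mathbb Z_4$ with $P_Z=(0.06,\,0.54,\,0.04,\,0.36)$. The first four rates below are those reported there.

| Scheme | Rate per encoder |
|---|---|
| Group codes | 1.94 |
| Unstructured codes | 1.72 |
| Transversal group codes | 1.69 |
| Unionized QGC | 1.67 |
| Dual QGC with a GHZ state (optimal) | 1.44 |

Here $\Delta(Z)\approx0.50$, so pairwise assistance cannot reach the last rate.

Over $\mathbb Z_4$, single-qubit measurements suffice. Use one three-qubit GHZ state per symbol. Encoder $i$ multiplies $|1\rangle$ by $\mathrm i^{x_i}$ and measures in the Hadamard basis, obtaining a bit $a_i$. The decoder holds $|0\rangle+\mathrm i^z(-1)^{a_1+a_2}|1\rangle$, up to normalization.

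A binary Körner–Marton code of rate $H([Z]_1)$ delivers $[z]_1$. The decoder can then measure the high bit of $z$, masked by $a_1\oplus a_2$. Given this side information, a second binary code of rate $H(Z|[Z]_1)$ delivers the mask.

## V. Computation Over MAC

We now use the measurement outcomes as channel inputs. The resulting rate has the form that nested linear codes give over a field [3].

**Theorem 3.** *For any discrete memoryless MAC with inputs over $\mathbb Z_q$, and any independent inputs $X_1,\dots,X_K$ with sum $V$ and output $Y$,*
$$C_{\rm multi}\ge\min_iH(X_i)-H(V|Y).$$
*For the additive MAC $Y=X_1+\dots+X_K+N$, with noise $N$ over $\mathbb Z_q$ independent of the inputs,*
$$C_{\rm multi}=C:=\log q-H(N).$$

*Proof.* Choose $R>0$ and $R'$ with $R+H(V|Y)<R'<\min_iH(X_i)$. Put $k=\lfloor nR/\log q\rfloor$ and $l=\lceil2^{nR'}\rceil$. Let $P_i$ be the i.i.d. law of $\mathbf X_i$ conditioned on $A_\epsilon^{(n)}(X_i)$. For small $\epsilon$, we have $l\max P_i\to0$.

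**Codebook Generation.** Draw a random $(k+n,l)$ dual QGC, with entries $(\mathbf u_j',\mathbf u_j'')\in\mathbb Z_q^k\times\mathbb Z_q^n$. Lemma 2, applied to $P_i$ and the $\mathbf u_j''$, gives vectors $t_{ij}$ and $w_{ij}$. The terminals share $l^{-1/2}\sum_j|j\rangle^{\otimes(K+1)}$.

**Encoding.** Encoder $i$ applies the isometry $|j\rangle\mapsto\chi_{\mathbf u_j'}(\mathbf m_i)\,w_{ij}$. It measures in the standard basis and transmits the outcome $\mathbf x_i$.

**Decoding.** Given $\mathbf y$, the decoder applies Lemma 1 with $\mathcal B=\mathbb Z_q^k\times A_\epsilon^{(n)}(V|\mathbf y)$.

To bound the error, replace each $w_{ij}$ by $t_{ij}$ in the joint state before the measurements. The result is a unit vector. Its distance from the true state is at most
$$\sum_i\Big(\frac1l\sum_j\|t_{ij}-w_{ij}\|^2\Big)^{1/2},$$
whose expectation is at most $\sum_i\sqrt{l\max P_i}\to0$. It therefore suffices to analyze the modified state, which equals
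$$\sum_{\mathbf x_1,\dots,\mathbf x_K}\Big(\bigotimes_i\sqrt{P_i(\mathbf x_i)}\,|\mathbf x_i\rangle\Big)\otimes\big|\psi_{(\sum_i\mathbf m_i,\ \sum_i\mathbf x_i)}\big\rangle .$$
In this state, the inputs are independent with laws $P_i$, whatever the code and messages. These laws are within $o(1)$ of the i.i.d. laws in total variation. Thus the desired pair lies in $\mathcal B$ with probability tending to one. Since $|\mathcal B|/l\to0$ uniformly in $\mathbf y$ for small $\epsilon$, Lemma 1 completes the achievability proof.

On the additive MAC, uniform inputs give $C$. Conversely, give the decoder all messages and shares except those of encoder 1. It can then simulate $\mathbf Y$ from $\mathbf X_1+\mathbf N$ and recover $\mathbf m_1$. The entanglement-assisted capacity of a classical channel equals its Shannon capacity [10], so $R\le C$. ∎

**Theorem 4.** *For the $K$-user additive MAC and every positive integer $J$,*
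$$C-\Delta(N)\le C_{\rm pair}\le C-\Delta(N)+c\Big(\frac1J+2^J\,\frac{C-C_{\rm pair}}{K-1}\Big).\tag{1}$$
*Consequently:*

1. *For every $K\ge2$, $C_{\rm pair}=C$ if and only if $\Delta(N)=0$.*
2. *For fixed $q$, $C_{\rm pair}=C-\Delta(N)+O(1/\log K)$ as $K\to\infty$.*

*Proof.* For the lower bound, all encoders use the same group code $\mathbf m\mapsto\mathbf m\mathbf G$. The upper bound is proved in Appendix D. If $C_{\rm pair}=C$, letting $J\to\infty$ gives $\Delta(N)=0$. Taking $J=\lceil\frac12\log K\rceil$ gives the second statement. ∎

*Remark 3.* The two theorems show that $C_{\rm multi}-C_{\rm pair}\to\Delta(N)$. In the limit of many users, the subgroup penalty is exactly the value of multipartite entanglement over pairwise entanglement.

**Example 2.** Let $q=4$, and let $N$ have the distribution in Example 1. For two users decoding the codeword sum, [8] reports the rates $0.06$ with group codes, $0.31$ with transversal group codes and $0.33$ with QGCs. We obtain $C_{\rm multi}\approx0.56$ for every $K$, while $C_{\rm pair}$ tends to about $0.06$.

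If instead $P_N=(0.05,\,0.45,\,0.05,\,0.45)$, then $\Delta(N)=C\approx0.53$. In this case $C_{\rm pair}=O(1/\log K)$, and the ratio $C_{\rm multi}/C_{\rm pair}$ is unbounded.

## VI. Conclusion

A GHZ state allows the dual of a group code to be replaced by an arbitrary list of characters, and this removes the subgroup penalty. For additive MACs and the symmetric sources of Theorem 2, pairwise entanglement reaches the cut-set bound only when group codes do. We have not determined the exact pairwise or unassisted limits for a fixed number of users when the penalty is positive.

## Appendix A: Proof of Lemmas 1 and 2

Let $T$ be a matrix with unit columns $t_j$ and at least as many rows as columns. Write $T=U|T|$, where $U$ has orthonormal columns $w_j$. Since
$$(T-U)^*(T-U)=(|T|-I)^2\le(T^*T-I)^2,$$
comparing diagonal entries gives
$$\|t_j-w_j\|^2\le\sum_{j'\ne j}|\langle t_j,t_{j'}\rangle|^2.\tag{2}$$

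For Lemma 1, take the columns $\psi_{\mathbf x}$, $\mathbf x\in\mathcal B$. Orthogonality of characters gives $\mathbb E|\langle\psi_{\mathbf x},\psi_{\mathbf x'}\rangle|^2=1/l$ for $\mathbf x\ne\mathbf x'$. Measure in an orthonormal basis containing the $w_{\mathbf x}$. The error probability is $1-|\langle w_{\mathbf x},\psi_{\mathbf x}\rangle|^2\le\|\psi_{\mathbf x}-w_{\mathbf x}\|^2$, and (2) applies.

For Lemma 2, apply (2) with $\mathbb E|\langle t_j,t_{j'}\rangle|^2=\sum_{\mathbf x}P(\mathbf x)^2\le\max P$ for $j\ne j'$. ∎

## Appendix B: Proof of Lemma 4

The additive energy $\mathcal E(S)$ counts the solutions of $a-b=a'-b'$ in $S$. We use two standard results [20, Chs. 2 and 6].

* *Balog–Szemerédi–Gowers.* There is an absolute constant $c_0$ such that the following holds. If $\mathcal E(S)\ge|S|^3/E$ with $E\ge1$, then some $S'\subseteq S$ has $|S'|\ge|S|/E'$ and $|S'+S'|\le E'|S'|$, where $E'=(2E)^{c_0}$.
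* *Plünnecke.* The $m$-fold sumset of such a set $S'$ has size at most $(E')^m|S'|$.

The next lemma adapts an entropy argument with dilates from [22].

**Lemma 5.** *Let $S\subseteq\mathbb Z_q^n$ be nonempty with $\mathcal E(S)\ge|S|^3/E$. For $1\le t\le r$, some coset of $H_t^n$ contains a fraction at least $(2E)^{-c}|S|^{-t/r}$ of $S$.*

*Proof.* Let $U,U'$ be independent and uniform on $S'$. Put $g_j=H([U]_j)$ and $\alpha=(p+1)\log E'$. For $1\le j<r$, data processing and Plünnecke's inequality give
$$H([U+pU']_{j+1})-g_{j+1}=I(U';[U+pU']_{j+1})\le H(U+pU')-H(U)\le\alpha .$$
On the other hand,
$$H([U+pU']_{j+1})\ge H([U+pU']_j)+H\big([U+pU']_{j+1}\,\big|\,U,[pU']_j\big)\ge g_j+(g_j-g_{j-1}).$$
Thus $g_j+\alpha j^2/2$ is convex in $j$. Since $g_0=0$ and $g_r\le\log|S|$, we get $g_t\le\frac tr\log|S|+\alpha r^2/2$. Some coset contains a fraction at least $2^{-g_t}$ of $S'$, and $|S'|\ge|S|/E'$. ∎

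We now pigeonhole over level sets of $f$, in the spirit of [21]. Put $\lambda_0=\lambda$ and $\lambda_{j+1}=\lambda_j^2/2$. We construct sets $S_j\subseteq\{f\ge\lambda_j\}$, and write $\beta_j$ for the largest fraction of $S_j$ in one coset of $H_{r-s}^n$. Let $S_0$ contain one point from each of the $\kappa$ cosets, so that $\beta_0=1/\kappa$.

Given $S_j$, let $U,U'$ be independent and uniform on it. Since $\sum\mu=f(\mathbf 0)\le1$, Cauchy–Schwarz gives
$$\lambda_j^2\le(\mathbb Ef(U))^2\le\sum_{\mathbf t}\mu(\mathbf t)\,|\mathbb E\chi_U(\mathbf t)|^2=\mathbb Ef(U-U').$$
As $f\le1$, it follows that $\Pr\{f(U-U')\ge\lambda_{j+1}\}\ge\lambda_{j+1}$.

The nonzero point probabilities of $U-U'$ fall into at most $d=2n\log q+1$ dyadic ranges. Hence there is a set $S_{j+1}\subseteq\{f\ge\lambda_{j+1}\}$, of probability at least $\lambda_{j+1}/d$, on which they differ by at most a factor of two. Every coset has probability at most $\beta_j$ under $U-U'$. Therefore
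$$\beta_{j+1}\le\frac{2d}{\lambda_{j+1}}\beta_j,\qquad \mathcal E(S_j)=|S_j|^4\sum_{\mathbf v}\Pr\{U-U'=\mathbf v\}^2\ge\frac{|S_j|^4}{|S_{j+1}|}\Big(\frac{\lambda_{j+1}}d\Big)^2 .$$

Since $|S_J|/|S_0|\le q^n$, some $j<J$ has $|S_{j+1}|\le q^{n/J}|S_j|$. Apply Lemma 5 to this $S_j$, with $t=r-s$ and $E=q^{n/J}(d/\lambda_J)^2$. Using $|S_j|\le W/\lambda_J$, we obtain
$$(2E)^{-c}(W/\lambda_J)^{-(r-s)/r}\le\beta_j\le\frac1\kappa\prod_{i=1}^J\frac{2d}{\lambda_i}.$$
Taking logarithms and using $\log(2/\lambda_i)=2^i\log(2/\lambda)$ proves Lemma 4. ∎

## Appendix C: Proof of Theorem 2

Write $h_j=H(Z|[Z]_j)$ and $h=h_0$, and let $P$ be the PMF of $\mathbf Z$. Suppose that $(h,h)$ is achievable. Fix $0\le s\le r-1$, $\delta>0$ and an integer $m\ge2$, and put $L=2^{n\delta}$.

Let $\tau$ denote the normalized trace. We use the gentle measurement lemma [23]: if $\sigma\ge0$, $\operatorname{tr}\sigma\le1$ and $\Pi$ is a projection, then $\|\sigma-\Pi\sigma\Pi\|_1\le2\sqrt{\operatorname{tr}\sigma(I-\Pi)}$.

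### A. Reduction to nearly flat links

Take one code with rates at most $h+\delta/2$ and error probability at most $\epsilon$. Fix the best value of the common randomness. Purify each link, giving the purifying system to one of its ends.

Repeat this code independently over a total length $n\to\infty$. With probability $1-o(1)$, at most $2\epsilon n$ symbols are decoded incorrectly. Let both encoders also send their syndromes under a common matrix over $\mathbb Z_q$ whose kernel has no nonzero vector of weight at most $4\epsilon n$. The decoder can then correct those symbols. A random row annihilates a given nonzero vector with probability at most $1/p$. By the union bound, such a matrix exists at additional rate at most $\delta/2$ if $\epsilon$ is small. We may thus take both message sets to have size $\theta\le L2^{nh}$.

Restrict each repeated link to its typical Schmidt vectors and renormalize. The error probability remains $o(1)$. Each link now has the form $(g^{1/2}\otimes I)\Phi$, where $\Phi$ is maximally entangled, $0\le g\le LI$ and $\tau(g)=1$.

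Absorb the factors $g^{1/2}$ of the two links at encoder 1 into its measurement operators, and that of the third link into those of encoder 2. This gives operators $A_{\mathbf x,a}$ and $B_{\mathbf y,b}$, indexed by source sequence and message, with
$$0\le A_{\mathbf x,a}\le L^2I,\qquad0\le B_{\mathbf y,b}\le LI,\qquad\sum_a\tau(A_{\mathbf x,a})=\sum_b\tau(B_{\mathbf y,b})=1 .$$
Write $[A,B,D]$ for the expectation of $A\otimes B\otimes D$ in the three maximally entangled states. Then $\sum_b[A,B_{\mathbf y,b},I]=\tau(A)$ for all $A$.

Let $\mathcal T$ be the set of sequences satisfying
$$P(\mathbf z)\le L2^{-nh_j}P(\mathbf z+H_j^n),\qquad j\in\{0,s\}.\tag{3}$$
By the law of large numbers, $P(\mathcal T)\to1$. Let $D_{\mathbf z|ab}$ be the decoder's measurement operators, set to zero for $\mathbf z\notin\mathcal T$. Define $F_{\mathbf x,a}$ by requiring, for every $A$,
$$\tau(AF_{\mathbf x,a})=\sum_{\mathbf z,b}P(\mathbf z)[A,B_{\mathbf z-\mathbf x,b},D_{\mathbf z|ab}].\tag{4}$$
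Then $0\le F_{\mathbf x,a}\le I$, and the success probability is $\mathbb E_{\mathbf x}\sum_a\tau(A_{\mathbf x,a}F_{\mathbf x,a})=1-o(1)$.

For $A\ge0$ and $j\in\{0,s\}$, use (3) and $\sum_{\mathbf z}D_{\mathbf z|ab}\le I$ to get
$$\begin{aligned}\mathbb E_{\mathbf t\in H_j^n}\tau(AF_{\mathbf x+\mathbf t,a})&=\frac1{|H_j^n|}\sum_{\mathbf y,b}\sum_{\mathbf z\in\mathbf x+\mathbf y+H_j^n}P(\mathbf z)[A,B_{\mathbf y,b},D_{\mathbf z|ab}]\\&\le L2^{-nh_j}\sum_{\mathbf y}\frac{P(\mathbf x+\mathbf y+H_j^n)}{|H_j^n|}\,\tau(A)=L2^{-nh_j}\tau(A).\end{aligned}\tag{5}$$

### B. Trimming the first encoder

Let $\Pi_{\mathbf x,a}$ project onto the eigenspaces of $\mathbb E_{\mathbf t\in H_s^n}A_{\mathbf x+\mathbf t,a}$ with eigenvalue above $L^42^{-nh_s}$. This projection depends on $\mathbf x$ only through its coset, and $\sum_a\tau(\Pi_{\mathbf x,a})\le L^{-4}2^{nh_s}$. Omitting subscripts, (5) gives
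$$\mathbb E_{\mathbf x}\sum_a\tau(\Pi A\Pi F)\le L^2\,\mathbb E_{\mathbf x}\sum_a\tau(\Pi F)\le1/L .$$

Put $A'=(I-\Pi)A(I-\Pi)$. The triangle inequality in Hilbert–Schmidt norm, applied to
$$A^{1/2}F^{1/2}=A^{1/2}(I-\Pi)F^{1/2}+A^{1/2}\Pi F^{1/2},$$
shows that $\mathbb E_{\mathbf x}\sum_a\tau(A'F)=1-o(1)$. Since $F\le I$, also $\mathbb E_{\mathbf x}\sum_a\tau(A')=1-o(1)$. Gentle measurement, applied to the direct sum over $(\mathbf x,a)$, gives $\mathbb E_{\mathbf x}\sum_a\tau|A-A'|=o(1)$.

Repeat this step on $A'$ with $0$ in place of $s$. The new projections do not depend on $\mathbf x$, so they preserve the bound just imposed on the coset averages. We obtain operators $0\le\tilde A_{\mathbf x,a}\le L^2I$ with $\sum_a\tau(\tilde A_{\mathbf x,a})\le1$ and
$$\mathbb E_{\mathbf x}\sum_a\tau|A_{\mathbf x,a}-\tilde A_{\mathbf x,a}|=o(1),\qquad\mathbb E_{\mathbf t\in H_j^n}\tilde A_{\mathbf x+\mathbf t,a}\le L^42^{-nh_j}I\quad(j\in\{0,s\}).\tag{6}$$

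### C. Trimming the decoder

The decoder's space is $\mathcal H_1\otimes\mathcal H_2$, where $\mathcal H_i$ is its end of the link to encoder $i$. Let $\tau_i$ be the normalized partial trace over $\mathcal H_i$. Let $\Theta_{\mathbf z,a}$ project onto the eigenspaces of $\sum_b\tau_2(D_{\mathbf z|ab})$ with eigenvalue at most $L^3$. Then
$$\sum_{\mathbf z}P(\mathbf z)(I-\Theta_{\mathbf z,a})\le L^{-3}\sum_{\mathbf z\in\mathcal T}P(\mathbf z)\sum_b\tau_2(D_{\mathbf z|ab})\le L^{-2}2^{-nh}\theta I\le I/L .$$
The joint state of the first message and $\mathcal H_1$ is independent of $\mathbf Z$, because $\mathbf X_1$ is. So the test $\Theta_{\mathbf Z,a}$ fails with probability at most $1/L$. The same holds for the analogous projection $\Theta'_{\mathbf z,b}$ on $\mathcal H_2$.

By gentle measurement, replacing $D$ by $\tilde D=(\Theta\otimes\Theta')D(\Theta\otimes\Theta')$ changes the success probability by $o(1)$. Projecting on a factor that is traced out can only decrease the partial trace of a positive operator. Hence
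$$0\le\tilde D_{\mathbf z|ab}\le I,\qquad\sum_b\tau_2(\tilde D_{\mathbf z|ab})\le L^3I,\qquad\sum_a\tau_1(\tilde D_{\mathbf z|ab})\le L^3I .\tag{7}$$
The operators defined by (4) with $\tilde D$ still lie between $0$ and $I$. By (6), we may therefore also replace $A$ by $\tilde A$:
$$\sum_{\mathbf z}P(\mathbf z)\,\mathbb E_{\mathbf x}\sum_{a,b}[\tilde A_{\mathbf x,a},B_{\mathbf z-\mathbf x,b},\tilde D_{\mathbf z|ab}]=1-o(1).\tag{8}$$

### D. Fourier expansion

Put $\hat A_{\mathbf u,a}=\mathbb E_{\mathbf x}\overline{\chi_{\mathbf u}(\mathbf x)}\tilde A_{\mathbf x,a}$ and $\nu(\mathbf u)=\sum_a\tau(\hat A_{\mathbf u,a}^*\hat A_{\mathbf u,a})$. Define $\hat B$ and $\nu'$ likewise from $B$. Parseval's identity gives $\sum\nu\le L^2$ and $\sum\nu'\le L$. Moreover,
$$\nu(\mathbf u)=\mathbb E_{\mathbf t}\,\varphi(\mathbf t)\chi_{\mathbf u}(\mathbf t),\qquad\varphi(\mathbf t)=\mathbb E_{\mathbf x}\sum_a\tau(\tilde A_{\mathbf x+\mathbf t,a}\tilde A_{\mathbf x,a})\ge0 .$$
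Summing over a coset and using (6), we get
$$\nu(\mathbf u+H_{r-j}^n)\le\mathbb E_{\mathbf t\in H_j^n}\varphi(\mathbf t)\le L^42^{-nh_j},\qquad j\in\{0,s\}.\tag{9}$$

Give tuples of operators the inner product $\langle Y,Y'\rangle=\sum_b\tau(Y_b^*Y_b')$. Define maps from tuples on $\mathcal H_2$ to tuples on $\mathcal H_1$ by
$$(\Lambda_{\mathbf z}Y)_a=\sum_b\tau_2\big(\tilde D_{\mathbf z|ab}(I\otimes Y_b^{T})\big),\qquad M_{\mathbf u}=\sum_{\mathbf z}P(\mathbf z)\chi_{\mathbf u}(\mathbf z)\Lambda_{\mathbf z}.$$
The map $\Lambda_{\mathbf z}$ has Choi operators $\tilde D_{\mathbf z|ab}\ge0$, so it and its adjoint are completely positive. By (7), each sends the identity tuple $\mathbf 1$ to at most $L^3\mathbf 1$.

Choose a Hermitian $\tau$-orthonormal operator basis $\{e_v\}$ on the link between the encoders. For fixed $\mathbf u$, expand $\hat A_{\mathbf u,a}=\sum_ve_v\otimes X_{v,a}$ and $\hat B_{\mathbf u,b}=\sum_ve_v^T\otimes Y_{v,b}$. Since $\langle\Phi|X\otimes Y|\Phi\rangle=\tau(X^TY)$, frequency $\mathbf u$ contributes $\sum_v\langle\overline{X_v},M_{\mathbf u}Y_v\rangle$ to (8). Cauchy–Schwarz gives
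$$1-o(1)\le\sum_{\mathbf u}\sqrt{\nu(\mathbf u)\nu'(\mathbf u)}\,\|M_{\mathbf u}\|,\tag{10}$$
where $\|\cdot\|$ is the operator norm.

We bound these norms through a trace, which corresponds to a ring of copies of the decoder, as in the inflation method [24]. The map $\Psi=\Lambda_{\mathbf z_1}\Lambda_{\mathbf z_2}^*\cdots\Lambda_{\mathbf z_{2m-1}}$ is completely positive. Let $G_{ab}\ge0$ be its Choi operators, normalized as above. The Choi correspondence preserves Hilbert–Schmidt inner products, so
$$0\le\operatorname{Tr}(\Psi\Lambda_{\mathbf z_{2m}}^*)=\sum_{a,b}\tau(G_{ab}\tilde D_{\mathbf z_{2m}|ab})\le\sum_{a,b}\tau(G_{ab})=\langle\mathbf 1,\Psi\mathbf 1\rangle\le\theta L^{6m}.$$
Expand $\operatorname{Tr}(M_{\mathbf u}M_{\mathbf u}^*)^m$ and sum over $\mathbf u$. For independent copies $\mathbf Z_i$ of $\mathbf Z$, this gives
$$\sum_{\mathbf u}\|M_{\mathbf u}\|^{2m}\le\theta L^{6m}q^n\Pr\{\mathbf Z_1-\mathbf Z_2+\dots-\mathbf Z_{2m}=\mathbf 0\}\le L^{6m+1}2^{n(h+\gamma_m)},\tag{11}$$
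where $\gamma_m=\log\sum_{u\in\mathbb Z_q}|\mathbb E\chi_u(Z)|^{2m}$. Since $[Z]_1$ is not constant, $|\mathbb E\chi_u(Z)|<1$ for all $u\ne0$. Hence $\gamma_m\to0$ as $m\to\infty$.

### E. Counting cosets

Let $\sigma(\Omega)$ be the contribution of a set $\Omega$ to the sum in (10). By Cauchy–Schwarz, Hölder's inequality and (11),
$$\sigma(\Omega)^{2m}\le\Big(L\sum_{\mathbf u\in\Omega}\nu(\mathbf u)\|M_{\mathbf u}\|^2\Big)^m\le L^{7m+1}2^{n(h+\gamma_m)}\,\nu(\Omega)^{m-1}\max_\Omega\nu .\tag{12}$$

Put $\eta=\gamma_m+(9m+2)\delta$ and $\Omega=\{\nu\ge2^{-n(h+\eta)}\}$. Applied to the complement, (12) gives $\sigma(\Omega^c)^{2m}\le L^{-3}$. Thus $\sigma(\Omega)\ge1/2$ for large $n$.

Now apply (12) to $\Omega$, using $\max\nu\le L^42^{-nh}$ from (9). This gives $\nu(\Omega)^{m-1}\ge4^{-m}L^{-7m-5}2^{-n\gamma_m}$, and hence $\nu(\Omega)\ge2^{-n\eta}$ for large $n$. By (9) with $j=s$, the set $\Omega$ meets at least $2^{n(h_s-2\eta)}$ cosets of $H_{r-s}^n$.

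Lemma 4 applies to $f=L^{-4}2^{nh}\nu$, with $W=2^{nh}$ and $\lambda=2^{-2n\eta}$, and $f\ge\lambda$ on $\Omega$. Dividing its conclusion by $n$ and letting $n\to\infty$, we obtain
$$h_s-2\eta\le\frac{r-s}rh+c\Big(\frac1J+2^{J+1}\eta\Big).$$
Let $\delta\to0$, then $m\to\infty$, and then $J\to\infty$. We conclude that $h_s\le\frac{r-s}rh$ for every $s$, which means $\Delta(Z)=0$. ∎

## Appendix D: Proof of Theorem 4

Let $R\le C$ be achievable with pairwise assistance. As before, fix the common randomness and purify the links. Fix $0\le s\le r-1$ and $\delta>0$, and put
$$L=2^{n\delta},\qquad\theta=q^k,\qquad n'=k+n,\qquad h_j=H(N|[N]_j),\qquad C_j=(r-j)\log p-h_j .$$
Thus $C_0=C$. Let $P$ be the PMF of the noise sequence, and define $\mathcal T$ by (3).

For $\mathbf g=(\mathbf m,\mathbf x)\in\mathbb Z_q^{n'}$, let $A^i_{\mathbf g}$ be the measurement operator of encoder $i$ for outcome $\mathbf x$ on message $\mathbf m$. Then $0\le A^i_{\mathbf g}\le I$ and $\sum_{\mathbf g}A_{\mathbf g}^i=\theta I$. Let $D_{\mathbf g|\mathbf y}$ be the decoder's measurement operators, and set
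$$D_{\mathbf g}=\sum_{\mathbf e\in\mathcal T}P(\mathbf e)D_{\mathbf g|\mathbf x+\mathbf e}.$$
Then $0\le D_{\mathbf g}\le I$. Grouping terms by the channel output and using (3), we have, for $j\in\{0,s\}$,
$$\sum_{\mathbf t\in H_j^{n'}}D_{\mathbf g+\mathbf t}\le L2^{-nh_j}\sum_{\mathbf y}P(\mathbf y-\mathbf x+H_j^n)\,I=L2^{nC_j}I .\tag{13}$$

Define the nonnegative function
$$\varphi(\mathbf t)=\theta^{-K}\sum_{\mathbf g_1,\dots,\mathbf g_K}\big\langle A^1_{\mathbf g_1}\otimes\dots\otimes A^K_{\mathbf g_K}\otimes D_{\mathbf g_1+\dots+\mathbf g_K+\mathbf t}\big\rangle .$$
Its value at zero is the probability that decoding succeeds and the noise lies in $\mathcal T$. Hence, for large $n$,
$$\varphi(\mathbf 0)\ge\frac12,\qquad\sum_{\mathbf t\in H_s^{n'}}\varphi(\mathbf t)\le L2^{nC_s}.\tag{14}$$

Put $\hat A^i_{\mathbf u}=\theta^{-1}\sum_{\mathbf g}\chi_{\mathbf u}(\mathbf g)A^i_{\mathbf g}$ and $\hat D_{\mathbf u}=\sum_{\mathbf g}\overline{\chi_{\mathbf u}(\mathbf g)}D_{\mathbf g}$. Then
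$$\hat\varphi(\mathbf u):=\sum_{\mathbf t}\overline{\chi_{\mathbf u}(\mathbf t)}\varphi(\mathbf t)=\big\langle\hat A^1_{\mathbf u}\otimes\dots\otimes\hat A^K_{\mathbf u}\otimes\hat D_{\mathbf u}\big\rangle .$$

Let $f(\mathbf u)=\frac1K\sum_i\|\hat A^i_{\mathbf u}\|_{\rho_i}^2$. Since $\langle A^i_{\mathbf g},A^i_{\mathbf g'}\rangle_{\rho_i}\ge0$, this is a nonnegative combination of characters, and $0\le f\le f(\mathbf 0)=1$. Write $\rho$ for the decoder's reduced state. Parseval's identity and (13) give
$$\mathbb E_{\mathbf u}f(\mathbf u)\le1/\theta,\qquad\mathbb E_{\mathbf u}\|\hat D_{\mathbf u}\|_\rho^2\le L2^{nC}.$$
Lemma 3 and the arithmetic–geometric mean inequality give $|\hat\varphi(\mathbf u)|\le f(\mathbf u)^{K/2}\|\hat D_{\mathbf u}\|_\rho$.

Choose $\lambda=\big(\theta/(16L2^{nC})\big)^{1/(K-1)}$, which is at most one for large $n$. By Cauchy–Schwarz,
$$q^{-n'}\sum_{\mathbf u:\,f(\mathbf u)<\lambda}|\hat\varphi(\mathbf u)|\le\lambda^{(K-1)/2}\sqrt{L2^{nC}/\theta}=\frac14 .$$
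Let $\kappa$ be the number of cosets of $H_{r-s}^{n'}$ that meet $\{f\ge\lambda\}$. Together, these cosets contribute at least $1/4$ in absolute value to $\varphi(\mathbf 0)=q^{-n'}\sum_{\mathbf u}\hat\varphi(\mathbf u)$. By (14), a single coset contributes at most
$$\frac1{|H_s^{n'}|}\sum_{\mathbf t\in H_s^{n'}}\varphi(\mathbf t)\le L2^{nC_s}q^{-n'(r-s)/r}.$$
Therefore $\kappa\ge q^{n'(r-s)/r}/(4L2^{nC_s})$. Lemma 4, in dimension $n'$ with $W=q^{n'}/\theta$, now gives
$$\frac{r-s}r\log\theta\le nC_s+\log(4L)+c\Big(\frac{n'}J+2^J\log\frac{2n'}\lambda\Big).$$

Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. Since $\lim n'/n\le2$, after enlarging $c$ we have
$$R\le\frac r{r-s}C_s+c\Big(\frac1J+2^J\,\frac{C-R}{K-1}\Big).$$
The minimum of $\frac r{r-s}C_s$ over $s$ is $C-\Delta(N)$. Letting $R$ tend to $C_{\rm pair}$ proves (1). ∎
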